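\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{problem}[definition]{Problem}
\newtheorem{remark}[definition]{\it Remark}
\newtheorem{coro}[definition]{Corollary}

\numberwithin{equation}{section}

\begin{document}
\title{The cost of an informed opponent in an insider portfolio game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the logarithmic insider portfolio game of Draouil and \O ksendal when the environment, which perturbs the drift, also has inside information. The market is Brownian with constant volatility and the controls are open loop. Suppose that the investor has $I$ nats of information and that the environment's signal has entropy at most $h=rI\leq I$. We prove that she loses at most $4\kappa h/((1+r)^2+4\kappa r)$ nats, where $\kappa$ is the weight of her utility divided by the squared volatility. This is best possible for all such $I$ and $h$. For every atomless signal which is revealed at time $T_0$ and carries finite information before $T_0$, the worst loss for fixed $h$ tends to $4\kappa h$ as the horizon tends to $T_0$. To achieve this the environment must know asymptotically nothing about her signal. When her signal is a Wiener integral and $r$ is fixed, we identify the asymptotically worst opponent. Against an investor who knows $B(T_0)$, it knows a rounded Riemann--Liouville fractional Brownian motion of index $r/2$ at time $T_0$.
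\end{abstract}

\section{Introduction}
In this paper we determine how much an insider can lose when her opponent is an insider too. The setting is the \emph{insider portfolio game under model uncertainty} of Draouil and \O ksendal \cite[Section 7.2]{DrO1}. Their general theory gives each player a separate signal, but they solve the portfolio game for an environment with no signal. We allow the environment a signal of prescribed \emph{Shannon entropy} and ask which one hurts the investor most. The obvious candidate, a piece of her own signal, turns out to be far from the worst.

The precise setting is the following.\\

Let $B$ be a Brownian motion on $[0,T_0]$ with augmented natural filtration $\mathbb{F}=\{\F_t\}$, and let $0<T<T_0$. A \emph{signal} is a real $\F_{T_0}$-measurable random variable. The investor has a signal $Y_1$ and the environment has a signal $Y_2$. Let $\mathbb{H}^i=\{\mathcal{H}^i_t\}$ be the right-continuous version of $\{\F_t\vee\sigma(Y_i)\}$. We write $H(\cdot)$ for Shannon entropy and $I(\cdot\,;\cdot)$ for mutual information, both in nats, and we always assume that
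\begin{equation}\label{I}
I=I_T:=I(Y_1;\F_T)<\infty .
\end{equation}
Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2([0,T]\times\Omega)$. The set $\A_i$ of admissible controls of player $i$ is the closed subspace of $\mathbb{H}^i$-predictable processes. As in \cite{DrO1} the controls are open loop: a player observes $B$ and one signal, and does not observe the other control or the state.

The investor chooses a portfolio $\pi\in\A_1$ and the environment chooses a drift perturbation $\mu\in\A_2$. The wealth equation and the \emph{performance functional} are
\begin{align}
dX(t)&=\pi(t)X(t)[(\alpha(t)+\mu(t))dt+\beta\,dB(t)],\qquad X(0)=x>0,\label{X}\\
J(\pi,\mu)&=\E\Big[\int_0^T\tfrac12\mu^2(t)dt+\theta\log X(T)\Big].\label{J}
\end{align}
The investor maximizes $J$ and the environment minimizes it. We take $\alpha$ bounded and $\mathbb{F}$-predictable and $\beta,\theta>0$ constant, and we put $\kappa=\theta/\beta^2$. We shall see that the game has a value, of the form
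\begin{equation}\label{value}
\theta\Big\{\log x+\frac{\|\alpha/\beta\|^2}{2(1+\kappa)}+I-\Lambda\Big\}.
\end{equation}
Here $\Lambda=\Lambda_T(Y_1,Y_2)\geq0$ vanishes when $Y_2$ is constant. We call it the \emph{loss} caused by $Y_2$.

\begin{problem}\label{prob}
Given $h>0$, how large can $\Lambda$ be when $H(Y_2)\leq h$, and which signals $Y_2$ make it largest?
\end{problem}

If $Y_2$ is a function of $Y_1$, then $\Lambda\leq\kappa h/(1+\kappa)$. To describe the general case we define
\begin{equation}\label{Psi}
\Psi(I,h)=\frac{4\kappa h}{(1+r)^2+4\kappa r},\qquad r=\frac hI\in(0,1].
\end{equation}
Our results are these.
\begin{enumerate}
\item[(A)] For $0<h\leq I$, the supremum of $\Lambda$ over all pairs of signals with $I(Y_1;\F_T)=I$ and $H(Y_2)\leq h$ is exactly $\Psi(I,h)$ (Theorems \ref{upper} and \ref{sharp}).
\item[(B)] For \emph{every} atomless $Y_1$ with $I_T<\infty$ for all $T<T_0$, and every fixed $h$, the worst loss tends to $4\kappa h$ as $T\uparrow T_0$. This is $4(1+\kappa)$ times the bound for functions of $Y_1$, and it can only be approached with $I(Y_1;Y_2)\to0$ (Theorem \ref{universal}).
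\item[(C)] If $Y_1$ is a Wiener integral which is not determined before $T_0$, an explicit $Y_2$ attains $\Psi(I,h)$ up to an additive constant depending only on $\kappa$. For fixed $r<1$ and $T\uparrow T_0$, the information drift of an optimal $Y_2$ is unique to leading order (Theorems \ref{gauss} and \ref{unique}).
\end{enumerate}

Without an opponent, the identification of the insider's gain with $I$ is due to Pikovsky and Karatzas \cite{PK}, Amendinger, Imkeller and Schweizer \cite{AIS}, and Ankirchner, Dereich and Imkeller \cite{ADI}. Entropy estimates for enlarged filtrations go back to Yor \cite{Y}; see Aksamit \cite{A} for a recent progressive version. These results compare a filtration with a larger one, whereas Problem \ref{prob} concerns two filtrations which need not be nested. In the robust insider problem of Yu and Cheng \cite{YC} the two players share one filtration. The value of information in general static zero-sum games is studied in \cite{DLR}. To our knowledge Problem \ref{prob} has not been considered before.

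The paper is arranged as follows:
\begin{itemize}
\item Section 2 collects the known facts on information drifts that we need.
\item In Section 3 we find the saddle point of the game with two insiders.
\item In Section 4 we prove the upper bounds for the loss.
\item In Section 5 we prove (B), using an isometry of Wiener space attached to $Y_1$.
\item In Section 6 we turn to Gaussian signals, prove (C) and complete the proof of (A).
\end{itemize}

\section{The information drift}
In this section $T=T_0$ is allowed. For a filtration $\mathbb{G}$, let $L^2(\mathbb{G})$ be the space of $\mathbb{G}$-predictable processes in $L^2([0,T]\times\Omega)$. The orthogonal projection onto it is given by $f(t)\mapsto\E[f(t)|\mathcal{G}_t]$ for a.e.\ $t$. We write $\mathbb{G}^Z$ for the right-continuous initial enlargement of $\mathbb{G}$ by $Z$, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$.

\begin{definition}
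Let $\mathbb{G}\supset\mathbb{F}$. A process $a\in L^2(\mathbb{G})$ is called the information drift of $\mathbb{G}$ if $B(t)-\int_0^ta(s)ds$ is a $\mathbb{G}$-Brownian motion on $[0,T]$. The drift of a signal $Y$ is the information drift of $\mathbb{F}^Y$.
\end{definition}

In this case $\E\int_0^Tf\,dB=\langle f,a\rangle$ for $f\in L^2(\mathbb{G})$. The drift of a filtration between $\mathbb{F}$ and $\mathbb{G}$ is the projection of $a$. In particular $a\perp L^2(\mathbb{F})$; see \cite[Lemma 1.6]{ADI}.

A signal $Y$ has a drift $a$ if and only if $I(Y;\F_T)<\infty$, and then
\begin{equation}\label{energy}
\|a\|^2=2I(Y;\F_T).
\end{equation}
See \cite{AIS}, \cite{ADI}. This is also F\"ollmer's entropy formula (see \cite{L}) applied to the conditional laws of $B$ given $Y$. For $Y=\int_0^{T_0}\varphi\,dB$, with $\varphi$ deterministic and $\int_T^{T_0}\varphi^2ds>0$, we have the classical formula
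\begin{equation}\label{gaussdrift}
a(t)=\varphi(t)\,\frac{\int_t^{T_0}\varphi\,dB}{\int_t^{T_0}\varphi^2ds}.
\end{equation}
For the expression of the drift through the Donsker delta functional, see \cite{DrO2}.

The next estimate is essentially contained in \cite{Y}. We include a short proof.

\begin{lemma}\label{entropy}
Let $W$ be a $\mathbb{G}$-Brownian motion and let $Z$ be a discrete random variable with finite entropy. There is $d\in L^2(\mathbb{G}^Z)$ such that $W(t)-\int_0^td(s)ds$ is a $\mathbb{G}^Z$-Brownian motion and $\|d\|^2\leq2H(Z|\mathcal{G}_0)$.
\end{lemma}
\dproof
Put $p_z=\mathbf{P}(Z=z|\mathcal{G}_0)$. Let $f=\sum_z\one_{\{Z=z\}}f_z$, where the $f_z$ are bounded simple $\mathbb{G}$-predictable processes, all but finitely many of them zero. Then
\[
\E\Big[p_Z\,e^{\int_0^Tf\,dW-\frac12\int_0^Tf^2dt}\Big]\leq\sum_z\E\Big[p_z\,e^{\int_0^Tf_z\,dW-\frac12\int_0^Tf_z^2dt}\Big]=1 .
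\]
Jensen's inequality gives $\E\int_0^Tf\,dW\leq\frac12\|f\|^2+H(Z|\mathcal{G}_0)$. Applying this to all multiples of $f$ we get $|\E\int_0^Tf\,dW|\leq(2H(Z|\mathcal{G}_0))^{1/2}\|f\|$. Hence $\E\int_0^Tf\,dW=\langle f,d\rangle$ for some $d\in L^2(\mathbb{G}^Z)$ satisfying the stated bound. It follows that $W-\int_0^\cdot d\,ds$ is a $\mathbb{G}^Z$-martingale, and L\'evy's theorem applies.
\fproof

\section{The portfolio game with two insiders}
From now on $a$ is the drift of $Y_1$, so that $\|a\|^2=2I$, and $\tilde B=B-\int_0^\cdot a\,ds$. We let $P_i$ be the orthogonal projection of $L^2([0,T]\times\Omega)$ onto $\A_i$. The wealth in \eqref{X} is understood as
\[
X(t)=x\exp\Big(\int_0^t\{\pi(\alpha+\mu)-\tfrac12\beta^2\pi^2\}ds+\int_0^t\beta\pi\,dB\Big).
\]
The last integral is an $\mathbb{H}^1$-semimartingale integral. For c\`agl\`ad $\pi$ it agrees with the forward integral used in \cite{DrO1}; see \cite{BO}. In the variables $u=\beta\pi$, $\nu=-\mu/\beta$ and $m=\alpha/\beta$ we obtain
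\begin{equation}\label{quad}
\theta^{-1}J-\log x=\langle u,m+a-\nu\rangle-\frac12\|u\|^2+\frac1{2\kappa}\|\nu\|^2 .
\end{equation}
Define
\begin{equation}\label{Gamma}
\Gamma(\nu)=\langle a,\nu\rangle-\frac12\|P_1\nu\|^2-\frac1{2\kappa}\|\nu\|^2 .
\end{equation}

\begin{theorem}[Saddle point with two insiders]\label{saddle}
Assume \eqref{I} and let $Y_2$ be any signal. The game has a unique saddle point, which is the solution of
\begin{equation}\label{foc}
u=m+a-P_1\nu,\qquad\nu=\kappa P_2u .
\end{equation}
Its value is \eqref{value}, where
\begin{align}
\Lambda&=\max_{\nu\in\A_2}\Gamma(\nu),\label{dual}\\
I-\Lambda&=\max_{u\in\A_1}\Big\{\langle a,u\rangle-\frac12\|u\|^2-\frac\kappa2\|P_2u\|^2\Big\}.\label{primal}
\end{align}
\end{theorem}
\dproof
The functional \eqref{quad} is strictly concave in $u$ and strictly convex in $\nu$, so its saddle points are the solutions of the first order equations \eqref{foc}. These reduce to $(1+\kappa P_1P_2)u=m+a$. There is exactly one solution, because $P_1P_2$ is self-adjoint and nonnegative on $\A_1$.

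Maximizing \eqref{quad} over $u$ gives $\frac12\|m+a-P_1\nu\|^2+\frac1{2\kappa}\|\nu\|^2$. Replace $\nu$ by $\nu+\frac{\kappa}{1+\kappa}m$. Since $a\perp m$, the expression becomes $\frac{\|m\|^2}{2(1+\kappa)}+I-\Gamma(\nu)$. This proves \eqref{value} and \eqref{dual}. Taking $m=0$ and minimizing first over $\nu$ gives \eqref{primal}.
\fproof

For constant $Y_2$ and $\theta=1$, \eqref{foc} is the coupled system of \cite[Section 7.2]{DrO1}.

\subsection{The case when the environment knows part of the investor's signal}
Suppose that $Y_2$ is a function of $Y_1$. Then $P_1\nu=\nu$ for $\nu\in\A_2$, and $P_2a$ is the drift of $Y_2$. By \eqref{dual} and \eqref{energy},
\begin{equation}\label{nested}
\Lambda=\frac{\kappa}{1+\kappa}I(Y_2;\F_T)\leq\frac{\kappa}{1+\kappa}H(Y_2).
\end{equation}
For arbitrary $Y_2$, the choice $u=a/(1+\kappa)$ in \eqref{primal} shows that $\Lambda\leq\kappa I/(1+\kappa)=\Psi(I,I)$. This is why we only consider $h\leq I$ in \eqref{Psi}.

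\section{An upper bound for the loss}
For $0<h\leq I$ we use the notation
\[
r=\frac hI,\qquad k=\frac{1-r}{1+r},\qquad\rho=\frac{2\sqrt r}{1+r}.
\]
Then $\rho^2=1-k^2$ and $\Psi(I,h)=I\kappa\rho^2/(1+\kappa\rho^2)$.

\begin{theorem}[Entropy bound]\label{upper}
Assume \eqref{I} and let $Y_2$ have finite entropy.
\begin{enumerate}
\item We have $\Lambda\leq4\kappa H(Y_2)-2\kappa I(Y_1;Y_2)$.
\item If $0<h\leq I$ and $H(Y_2)\leq h$, then $\|P_2a\|\leq\rho\|a\|$ and $\Lambda\leq\Psi(I,h)$.
\end{enumerate}
\end{theorem}
\dproof
Apply Lemma \ref{entropy} with $Z=Y_2$ twice, to $(B,\mathbb{F})$ and to $(\tilde B,\mathbb{H}^1)$. We get the drift $b$ of $Y_2$ and a process $d$, with
\begin{equation}\label{bd}
\|b\|^2\leq2H(Y_2),\qquad\|d\|^2\leq2H(Y_2|Y_1).
\end{equation}
The process $c=a+d$ is the drift of $\mathbb{F}^{(Y_1,Y_2)}$. Therefore $P_1c=a$ and $P_2c=b$. In particular $P_2a=b-P_2d$, and \eqref{dual} gives
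\[
\Lambda\leq\frac\kappa2\|P_2a\|^2\leq\kappa(\|b\|^2+\|d\|^2).
\]
Together with \eqref{bd} this proves part 1.

For part 2, put $e=a-b-kc$. Then $e-P_2e=(a-P_2a)-k(c-b)$. Since $\langle a,c\rangle=\|a\|^2$, $\langle b,c\rangle=\|b\|^2$ and $c-b\perp\A_2$, we have
\begin{align*}
\|e\|^2&=(1-2k)\|a\|^2+(1+2k)\|b\|^2+k^2\|c\|^2-2\langle a,b\rangle,\\
\|e-P_2e\|^2&=(1-2k)\|a\|^2-\|P_2a\|^2+k^2(\|c\|^2-\|b\|^2)+2k\langle a,b\rangle .
\end{align*}
Multiply the first line by $k$ and add the second. Using $\|c\|^2=\|a\|^2+\|d\|^2$ and $2h(1+k)=(1-k)\|a\|^2$, we arrive at the identity
\begin{align}
\Delta&:=\rho^2\|a\|^2-\|P_2a\|^2\nonumber\\
&=k(1+k)(2h-\|b\|^2)+k^2(1+k)(2h-\|d\|^2)+k\|e\|^2+\|e-P_2e\|^2 .\label{identity}
\end{align}
By \eqref{bd} all four terms are nonnegative, so $\Delta\geq0$. Finally, the choice $u=a/(1+\kappa\rho^2)$ in \eqref{primal} gives
\begin{equation}\label{deficit}
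\Psi(I,h)-\Lambda\geq\frac{\kappa\Delta}{2(1+\kappa\rho^2)^2}\geq0 .
\end{equation}
\fproof

\begin{remark}
The investor does not need to know which signal she is facing. By the last step of the proof and the orthogonality of $a$ and $m$, the single portfolio
\[
\pi=\frac{\alpha}{\beta^2(1+\kappa)}+\frac{a}{\beta(1+\kappa\rho^2)}
\]
secures \eqref{value}, with $\Psi(I,h)$ in place of $\Lambda$, against every $Y_2$ of entropy at most $h$.
\end{remark}

\section{A lower bound for general signals}
We now show that the constant $4\kappa$ in Theorem \ref{upper} is approached for every signal that satisfies the following assumptions:
\begin{itemize}
\item $A_1$. The law of $Y_1$ has no atoms.
\item $A_2$. $I(Y_1;\F_T)<\infty$ for all $T<T_0$.
\end{itemize}
Under $A_2$ the drift $a$ is defined on $[0,T_0)$, and $\tilde B$ extends by continuity to an $\mathbb{H}^1$-Brownian motion on $[0,T_0]$.

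\subsection{An integrand on which the two Brownian motions are opposite}

\begin{lemma}\label{reversal}
Assume $A_1$ and $A_2$, and let $\varepsilon>0$. There are $T_1<T_0$ and an $\mathbb{F}$-predictable process $f$, vanishing after $T_1$, such that
\[
\int_0^{T_1}f^2dt=1\ \text{ a.s.}\qquad\text{and}\qquad\Big\|\int_0^{T_1}f\,dB+\int_0^{T_1}f\,d\tilde B\Big\|_2\leq\varepsilon .
\]
\end{lemma}
\dproof
\emph{Step 1: an isometry.} Every centered $F\in L^2(\F_{T_0})$ equals $\int_0^{T_0}f\,dB$ for a unique square integrable $\mathbb{F}$-predictable $f$. Put $\Theta F=\int_0^{T_0}f\,d\tilde B$. Since $Y_1$ is $\F_{T_0}$-measurable, so is $\Theta F$. Thus $\Theta$ is an isometry of the centered part of $L^2(\F_{T_0})$ into itself, and it can be iterated. By the Burkholder--Davis--Gundy and Doob inequalities,
\begin{equation}\label{bdg}
\Big\|\int_0^{T_0}f^2dt\Big\|_2\leq C\|F\|_4^2,\qquad\|\Theta F\|_4\leq C\|F\|_4
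\end{equation}
with an absolute constant $C$. If $\E[F|\F_s]=\E[F'|\F_s]=0$, the integrands of $F$ and $F'$ vanish on $[0,s]$, and hence
\begin{equation}\label{condiso}
\E[\Theta F|\mathcal{H}^1_s]=0,\qquad\E[\Theta F\,\Theta F'|\F_s]=\E[FF'|\F_s].
\end{equation}

\emph{Step 2: approximate eigenvectors.} Fix an integer $n\geq1$ and let $s<T_0$. By $A_2$ the conditional law of $Y_1$ given $\F_s$ is a.s.\ absolutely continuous with respect to the law of $Y_1$. By $A_1$ it has no atoms. Let $y_s$ be its smallest median, and put
\[
g_0=\mathrm{sign}(Y_1-y_s),\qquad g_j=\Theta^jg_0 .
\]
Then $g_0$ is $\mathcal{H}^1_s$-measurable, $|g_0|=1$ and $\E[g_0|\F_s]=0$. By \eqref{condiso}, for $i\leq j$,
\[
\E[g_j|\F_s]=0,\qquad\E[g_ig_j|\F_s]=\E[g_0g_{j-i}|\F_s]=\one_{\{i=j\}} .
\]
Define $F_s$, its integrand $f_s$, and two error terms by
\begin{align*}
F_s&=n^{-1/2}\sum_{j=0}^{n-1}(-1)^jg_j=\int_s^{T_0}f_s\,dB,\\
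R_s&=F_s+\Theta F_s=n^{-1/2}\big(g_0-(-1)^ng_n\big),\qquad Q_s=\int_s^{T_0}f_s^2dt-1 .
\end{align*}
Then $\E[R_s|\F_s]=\E[Q_s|\F_s]=0$ and $\|R_s\|_2^2=2/n$. By \eqref{bdg} we have $\|g_j\|_4\leq C^j$, and so $\|Q_s\|_2\leq C_n$ with $C_n$ independent of $s$.

\emph{Step 3: averaging.} Fix an integer $\ell\geq1$. By martingale convergence we can successively choose $0=t_1<t_2<\dots<t_{\ell+1}<T_0$ so that each of
\[
\Big(\E\int_{t_{i+1}}^{T_0}f_{t_i}^2dt\Big)^{1/2},\qquad\|R_{t_i}-\E[R_{t_i}|\F_{t_{i+1}}]\|_2,\qquad\|Q_{t_i}-\E[Q_{t_i}|\F_{t_{i+1}}]\|_2
\]
is at most $1/\ell$. The variables $\E[R_{t_i}|\F_{t_{i+1}}]$, $1\leq i\leq\ell$, are martingale differences, and so are the variables $\E[Q_{t_i}|\F_{t_{i+1}}]$. Therefore
\[
\Big\|\sum_iR_{t_i}\Big\|_2\leq\sqrt{2\ell/n}+1,\qquad\Big\|\sum_iQ_{t_i}\Big\|_2\leq C_n\sqrt\ell+1 .
\]
For $f^\circ=\ell^{-1/2}\sum_{i=1}^\ell f_{t_i}\one_{(t_i,t_{i+1}]}$ it follows that
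\[
\Big\|\int_0^{T_0}f^\circ dB+\int_0^{T_0}f^\circ d\tilde B\Big\|_2\leq\sqrt{\frac2n}+\frac3{\sqrt\ell},\qquad
\delta:=\E\Big|\int_0^{T_0}(f^\circ)^2dt-1\Big|\leq\frac{C_n}{\sqrt\ell}+\frac2\ell .
\]

\emph{Step 4: normalization.} Take $T_1\in(t_{\ell+1},T_0)$. Let $f=f^\circ$ until $\int_0^\cdot(f^\circ)^2dt$ reaches $1$, and let $f=0$ afterwards. If the level $1$ has not been reached at time $t_{\ell+1}$, give $f$ on $(t_{\ell+1},T_1]$ the positive $\F_{t_{\ell+1}}$-measurable value which makes $\int_0^{T_1}f^2dt=1$. Then $\E\int_0^{T_0}(f-f^\circ)^2dt=\delta$, so the norm in the lemma is at most $\sqrt{2/n}+3/\sqrt\ell+2\sqrt\delta$. Choose first $n$ and then $\ell$ large.
\fproof

\begin{remark}
For $Y_1=B(T_0)$ and deterministic integrands, $1-\Theta$ is a Hardy operator. Its role in that enlargement was found by Jeulin and Yor \cite{JY1}, who also studied the iterates of a related transformation of Brownian motion \cite{JY2}. The link between the Hardy operator and the shift is due to Brown, Halmos and Shields \cite{BHS}. Step 2 is the standard construction of an approximate eigenvector of a shift, applied here to a signal which need not be Gaussian.
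\end{remark}

\subsection{The worst loss for a fixed entropy}
Since $B-\tilde B=\int_0^\cdot a\,dt$, Lemma \ref{reversal} says that $\int fa\,dt$ is close to $2\int f\,dB$. A signal about $\int f\,dB$ therefore predicts the investor's drift twice as strongly as it predicts the noise. The loss is quadratic, which accounts for the factor $4$.

\begin{theorem}[The constant $4\kappa$ is universal]\label{universal}
Assume $A_1$ and $A_2$. Then for every $h>0$,
\begin{equation}\label{limit}
\lim_{T\uparrow T_0}\ \sup_{H(Y_2)\leq h}\Lambda_T(Y_1,Y_2)=4\kappa h .
\end{equation}
The limit is the same if $Y_2$ is required to have a given finitely supported law of entropy $h$. Moreover, if $H(Y_2^T)\leq h$ and $\Lambda_T(Y_1,Y_2^T)\to4\kappa h$, then $I(Y_1;Y_2^T)\to0$.
\end{theorem}
\dproof
The upper bound and the last assertion follow from part 1 of Theorem \ref{upper}. It remains to prove the lower bound for a given finitely supported law of entropy $h$.

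\emph{Step 1: a reference model.} Let $W$ be a Brownian motion on $[0,1]$ with natural filtration $\{\mathcal{W}_s\}$. Choose a step function $\phi$ such that $\phi(W(1))$ has the given law, and let $\gamma$ be the drift of this signal. By Section 2, $\E\int_0^1\gamma^2ds=2h$ and $\E[\gamma(s)|\mathcal{W}_s]=0$ for a.e.\ $s$.

Fix $\eta>0$. By the density of simple processes there are a grid $0=s_0<\dots<s_n=1$ and a process $\xi=\sum_{j<n}\xi_j(W)\one_{(s_j,s_{j+1}]}$ such that
\begin{equation}\label{xi1}
\E\int_0^1(\xi-\gamma)^2ds\leq\eta^2,
\end{equation}
where $\xi_j(W)$ is a bounded Borel function of $W(s_0),\dots,W(s_j)$ and $\phi(W(1))$. The function $s\mapsto\|\E[\xi(s)|\mathcal{W}_s]\|_2^2$ is bounded and piecewise monotone, and its integral is at most $\eta^2$. Refining the grid without changing $\xi$, we may therefore assume that
\begin{equation}\label{xi2}
\sum_j\|\E[\xi_j(W)|\mathcal{W}_{s_{j+1}}]\|_2^2\,(s_{j+1}-s_j)\leq2\eta^2 .
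\end{equation}
The grid and the functions $\xi_j$ now stay fixed.

\emph{Step 2: a time change.} Take $f$ and $T_1$ from Lemma \ref{reversal}. For $s\in[0,1]$ put
\[
\tau(s)=\inf\Big\{t:\int_0^tf^2\geq s\Big\},\qquad N(s)=\int_0^{\tau(s)}f\,dB,\qquad\tilde N(s)=-\int_0^{\tau(s)}f\,d\tilde B .
\]
The $\tau(s)$ are $\mathbb{F}$-stopping times bounded by $T_1$. By the Dambis--Dubins--Schwarz theorem, $N$ is an $\{\F_{\tau(s)}\}$-Brownian motion and $\tilde N$ is an $\{\mathcal{H}^1_{\tau(s)}\}$-Brownian motion. We know that $\|N(1)-\tilde N(1)\|_2\leq\varepsilon$. Since $N(s)$ is $\mathcal{H}^1_{\tau(s)}$-measurable,
\[
\E[N(s)\tilde N(s)]=\E[N(s)\tilde N(1)]\geq s-\varepsilon .
\]
Hence $\|N(s)-\tilde N(s)\|_2^2\leq2\varepsilon$ for all $s$. The vectors $(N(s_j))_j$ and $(\tilde N(s_j))_j$ have the same law, which does not depend on $\varepsilon$. Approximating $\xi_j$ by Lipschitz functions in $L^2$ of this law, we get
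\begin{equation}\label{close}
\|\xi_j(N)-\xi_j(\tilde N)\|_2\to0\quad\text{as }\varepsilon\to0 .
\end{equation}

\emph{Step 3: the signal and the control.} Let $T\in[T_1,T_0)$, write $\tau_j=\tau(s_j)$, and define
\[
Y_2=\phi(N(1)),\qquad\nu=f\sum_j\xi_j(N)\one_{(\tau_j,\tau_{j+1}]} .
\]
Then $Y_2$ has the given law and $\nu\in\A_2$. We estimate the three terms of $\Gamma$, none of which depends on $T$. First, $\int_{\tau_j}^{\tau_{j+1}}f^2dt=s_{j+1}-s_j$, so
\begin{equation}\label{term1}
\|\nu\|^2=\E\int_0^1\xi^2ds .
\end{equation}
Next, $\int_0^{\tau(s)}fa\,dt=N(s)+\tilde N(s)$. Hence, as $\varepsilon\to0$,
\begin{equation}\label{term2}
\langle a,\nu\rangle\to2\sum_j\E\big[\xi_j(W)(W(s_{j+1})-W(s_j))\big]=2\,\E\int_0^1\xi\gamma\,ds .
\end{equation}
Finally, define $\tilde\nu$ and $\bar\nu$ like $\nu$, with $\xi_j(N)$ replaced by $\xi_j(\tilde N)$ and by $\bar\xi_j=\E[\xi_j(\tilde N)|\mathcal{H}^1_{\tau_{j+1}}]$, respectively. By \eqref{close}, $\|\nu-\tilde\nu\|\to0$. For $u\in\A_1$ the variable $\int_{\tau_j}^{\tau_{j+1}}fu\,dt$ is $\mathcal{H}^1_{\tau_{j+1}}$-measurable, so $\langle\tilde\nu-\bar\nu,u\rangle=0$. Thus $P_1\tilde\nu=P_1\bar\nu$. Since $\tilde N$ is an $\{\mathcal{H}^1_{\tau(s)}\}$-Brownian motion, $\bar\xi_j$ has the same law as $\E[\xi_j(W)|\mathcal{W}_{s_{j+1}}]$. By \eqref{xi2}, $\|\bar\nu\|^2\leq2\eta^2$, and therefore
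\begin{equation}\label{term3}
\limsup_{\varepsilon\to0}\|P_1\nu\|^2\leq2\eta^2 .
\end{equation}
Combining \eqref{term1}--\eqref{term3} with \eqref{xi1} we obtain
\[
\liminf_{\varepsilon\to0}\Gamma(2\kappa\nu)\geq2\kappa\,\E\int_0^1(2\xi\gamma-\xi^2)ds-4\kappa^2\eta^2\geq4\kappa h-(2\kappa+4\kappa^2)\eta^2 .
\]
By \eqref{dual}, $\Lambda_T(Y_1,Y_2)\geq\Gamma(2\kappa\nu)$ for all $T\in[T_1,T_0)$. Since $\eta$ is arbitrary, \eqref{limit} follows.
\fproof

\section{Applications to Gaussian signals}
Consider the signals used in the examples of \cite{DrO1}:
\begin{equation}\label{Y1}
Y_1=\int_0^{T_0}\psi\,dB,\qquad\text{where }v(t):=\int_t^{T_0}\psi^2ds>0\text{ for all }t<T_0 .
\end{equation}
Here $\psi\in L^2[0,T_0]$ is deterministic, and we normalize it so that $v(0)=1$. For these signals we can let $h$ be comparable with $I$.

\subsection{The optimal signal for the environment}
For $q>0$ and $t<T_0$ define
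\begin{equation}\label{Zq}
Z_q=\sqrt q\int_0^{T_0}\psi\,v^{(q-1)/2}dB,\qquad G_q(t)=v(t)^{-q/2}\big(Z_q-\E[Z_q|\F_t]\big).
\end{equation}
Thus $Z_1=Y_1$. Since $\int_t^{T_0}\psi^2v^{q-1}ds=v(t)^q/q$, both $Z_q$ and $G_q(t)$ are standard normal. By \eqref{gaussdrift}, the drift of $Z_q$ is
\begin{equation}\label{aq}
a_q=\sqrt q\,\psi\,v^{-1/2}G_q .
\end{equation}
In particular $a=a_1$, $I=\frac12\log(1/v(T))$ and $\|a_q\|^2=2qI$.

Let $0<h\leq I$ and $r=h/I$. We first ignore the entropy constraint and give the environment the signal $Z_r$. The pair $(G_1(t),G_r(t))$ is Gaussian and independent of $\F_t$, with correlation
\[
\sqrt r\,v(t)^{-(1+r)/2}\int_t^{T_0}\psi^2v^{(r-1)/2}ds=\frac{2\sqrt r}{1+r}=\rho .
\]
Also $\F_t\vee\sigma(Z_q)=\F_t\vee\sigma(G_q(t))$. It follows that $P_2a=\frac2{1+r}a_r$ and $P_1P_2a=\rho^2a$. By \eqref{foc} with $m=0$, the maximizer of $\Gamma$ on $L^2(\mathbb{F}^{Z_r})$ is $\lambda a_r$, where
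\begin{equation}\label{lambda}
\lambda=\frac{2\kappa}{(1+r)(1+\kappa\rho^2)}\leq2\kappa,\qquad\text{and}\qquad\Gamma(\lambda a_r)=\frac{I\kappa\rho^2}{1+\kappa\rho^2}=\Psi(I,h).
\end{equation}
The signal $Z_r$ has infinite entropy, so we round it. Put $\delta=7e^{-h}$. If $\delta\leq1$, let $\hat Z_r$ be the point of $\delta\mathbb{Z}$ nearest to $Z_r$. Otherwise let $\hat Z_r=0$.

\begin{theorem}[The worst loss for a Gaussian signal]\label{gauss}
Let $Y_1$ be as in \eqref{Y1}, let $0<h\leq I_T$ and put $r=h/I_T$. Then $H(\hat Z_r)\leq h$, and
\[
\Psi(I_T,h)-98\kappa(1+\kappa)\leq\Lambda_T(Y_1,\hat Z_r)\leq\sup_{H(Y_2)\leq h}\Lambda_T(Y_1,Y_2)\leq\Psi(I_T,h).
\]
\end{theorem}
\dproof
For the entropy we may assume $\delta\leq1$, and we use a standard argument. Let $U$ be an independent uniform variable on $[-\frac12,\frac12]$. Then $\hat Z_r/\delta+U$ has differential entropy $H(\hat Z_r)$, and its second moment is at most $(\delta^{-1}+\frac12)^2+\frac1{12}\leq\frac73\delta^{-2}$. By the Gaussian maximum entropy bound,
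\[
H(\hat Z_r)\leq\tfrac12\log\big(\tfrac{14}3\pi e\,\delta^{-2}\big)\leq\log(7/\delta)=h .
\]
The last two inequalities of the theorem now follow from Theorem \ref{upper}.

For the first one, take $Y_2=\hat Z_r$ and note that $\|Z_r-\hat Z_r\|_2\leq\delta$ in both cases. The process
\[
\hat a(t)=\sqrt r\,\psi(t)v(t)^{-(1+r)/2}\big(\hat Z_r-\E[Z_r|\F_t]\big)
\]
belongs to $\A_2\subset L^2(\mathbb{F}^{Z_r})$. Since $v(T)^{-r}=e^{2h}$,
\[
\|\hat a-a_r\|^2\leq\delta^2\int_0^Tr\psi^2v^{-1-r}dt\leq\delta^2v(T)^{-r}=49 .
\]
Expanding the quadratic functional $\Gamma$ around its maximizer on $L^2(\mathbb{F}^{Z_r})$, we get
\begin{equation}\label{rounded}
\Lambda\geq\Gamma(\lambda\hat a)\geq\Gamma(\lambda a_r)-\frac{1+\kappa}{2\kappa}\lambda^2\|\hat a-a_r\|^2\geq\Psi(I_T,h)-98\kappa(1+\kappa).
\end{equation}
\fproof

\subsection{Sharpness of the entropy bound}
The additive constant disappears if the signals are concentrated on a rare event.

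\begin{theorem}[Sharpness]\label{sharp}
Fix $0<T<T_0$ and numbers $0<h\leq I$. Then
\[
\sup\big\{\Lambda_T(Y_1,Y_2):\ I(Y_1;\F_T)=I,\ H(Y_2)\leq h\big\}=\Psi(I,h).
\]
\end{theorem}
\dproof
By Theorem \ref{upper} only the lower bound is needed. Let $E\in\F_{T/2}$ have probability $p>0$, so small that $\eta:=H(\one_E)<h$. Put $I'=(I-\eta)/p$ and $h'=(h-\eta)/p\leq I'$. Choose $Y_1'$ of the form \eqref{Y1} with $\psi=0$ on $[0,T/2]$ and $v(T)=e^{-2I'}$. Let $Y_2'$ and $\nu'=\lambda\hat a$ be the signal and the control constructed in Theorem \ref{gauss} for the entropy $h'$. Primes refer to this game. The signals $Y_1',Y_2'$ and the processes $a'$, $\nu'$, $P_1'\nu'$ depend only on the increments of $B$ after $T/2$, and these processes vanish on $[0,T/2]$.

Define $Y_i=\one_EY_i'$. Then $H(Y_2)\leq\eta+ph'=h$. Since $Y_1$ determines $\one_E$ a.s., the chain rule gives $I(Y_1;\F_T)=\eta+pI'=I$. After time $T/2$ both players know whether $E$ has occurred, and on $E$ their filtrations agree with the primed ones. Hence $\one_E\nu'\in\A_2$ and $P_1(\one_E\nu')=\one_EP_1'\nu'$, and $a=\one_Ea'$ on $(T/2,T]$. By \eqref{rounded} and the homogeneity of $\Psi$,
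\[
\Lambda\geq\Gamma(\one_E\nu')=p\,\Gamma'(\nu')\geq\Psi(I-\eta,h-\eta)-98\kappa(1+\kappa)p .
\]
Now let $p\to0$, so that $\eta\to0$.
\fproof

\subsection{Uniqueness of the optimal drift}
We finally show that every nearly optimal signal predicts the noise in the same way as $Z_r$. Note that $I_T\to\infty$ as $T\uparrow T_0$.

\begin{theorem}[Asymptotic uniqueness]\label{unique}
Let $Y_1$ be as in \eqref{Y1} and fix $r\in(0,1)$. For each $T<T_0$ let $Y_2^T$ be a signal with $H(Y_2^T)\leq rI_T$ and with drift $b^T$. Then, as $T\uparrow T_0$, the following are equivalent:
\begin{enumerate}
\item $\Lambda_T(Y_1,Y_2^T)=\Psi(I_T,rI_T)-o(I_T)$.
\item $\E\int_0^T(b^T-a_r)^2dt=o(I_T)$.
\end{enumerate}
\end{theorem}
\dproof
We drop the index $T$ and put $h=rI$. Assume 2. Since $\|a\|$ and $\|a_r\|$ are $O(\sqrt I)$, we have $\Gamma(\lambda b)=\Gamma(\lambda a_r)+o(I)$. Then 1 follows from \eqref{dual}, \eqref{lambda} and Theorem \ref{upper}.

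Assume 1. By \eqref{deficit}, $\Delta=o(I)$. Since $k>0$ is fixed and $P_2e=P_2a-\frac2{1+r}b$, the identity \eqref{identity} gives
\begin{equation}\label{near}
2h-\|b\|^2=o(I),\qquad\Big\|P_2a-\frac2{1+r}b\Big\|^2=o(I).
\end{equation}
Let $\|\cdot\|_*$ be the norm of $L^2([0,T_0]\times\Omega)$. By Lemma \ref{entropy} the drift $b$ exists on all of $[0,T_0]$, with $\|b\|_*^2\leq2h$. Hence
\begin{equation}\label{tail}
\|b\one_{(T,T_0)}\|_*^2=o(I).
\end{equation}

For $q>0$ and square integrable $\mathbb{H}^2$-predictable $f$ on $[0,T_0]$, define
\[
(K_qf)(t)=\psi(t)v(t)^{-(1+q)/2}\,\E\Big[\int_t^{T_0}\psi\,v^{(q-1)/2}f\,ds\,\Big|\,\mathcal{H}^2_t\Big].
\]
We need three properties of these operators:
\begin{equation}\label{K}
\|K_qf\|_*\leq\frac2q\|f\|_*,\qquad K_r-K_1=\frac{1-r}2K_rK_1,\qquad\E[a_q(t)|\mathcal{H}^2_t]=q(K_qb)(t).
\end{equation}
The first is Hardy's inequality. It follows by Jensen's inequality and Fubini's theorem from
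\[
\Big(\int_t^{T_0}\psi\,v^{(q-1)/2}f\,ds\Big)^2\leq\frac2q\,v(t)^{q/2}\int_t^{T_0}v^{q/2}f^2ds,\qquad\int_0^s\psi^2v^{-1-q/2}dt\leq\frac2q\,v(s)^{-q/2}.
\]
The second follows from the tower property, Fubini's theorem and
\[
\int_t^s\psi^2v^{(r-3)/2}=\frac2{1-r}\big(v(s)^{(r-1)/2}-v(t)^{(r-1)/2}\big).
\]
The third follows from \eqref{Zq} and \eqref{aq}, because $B-\int_0^\cdot b\,ds$ is an $\mathbb{H}^2$-Brownian motion on $[0,T_0]$.

Put $w=K_1b-\frac2{1+r}b$. On $[0,T]$ it equals $P_2a-\frac2{1+r}b$. On $(T,T_0)$ it is unchanged if $b$ is replaced by $b\one_{(T,T_0)}$. So \eqref{near}--\eqref{K} give $\|w\|_*^2=o(I)$. Substituting $K_1b=\frac2{1+r}b+w$ into $K_rb=(1+\frac{1-r}2K_r)K_1b$, we find
\[
rK_rb-b=\frac{1+r}2\Big(1+\frac{1-r}2K_r\Big)w .
\]
By \eqref{K} this yields $\|P_2a_r-b\|^2=o(I)$. Since $\|a_r\|^2=2h$, we conclude that
\[
\|a_r-b\|^2=(2h-\|b\|^2)-2\langle P_2a_r-b,b\rangle=o(I).
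\]
\fproof

Taking $\psi$ constant in Theorems \ref{gauss} and \ref{unique} gives the following.

\begin{coro}
Let $Y_1=B(T_0)$, so that $I_T=\frac12\log\frac{T_0}{T_0-T}$, and fix $r\in(0,1)$. Then, as $T\uparrow T_0$,
\[
\sup_{H(Y_2)\leq rI_T}\Lambda_T(Y_1,Y_2)=\frac{2\kappa r}{(1+r)^2+4\kappa r}\log\frac{T_0}{T_0-T}+O(1).
\]
The supremum is attained up to $O(1)$ by a rounding of
\[
\int_0^{T_0}(T_0-s)^{\frac r2-\frac12}dB(s),
\]
which is, up to a constant factor, the Riemann--Liouville fractional Brownian motion of Hurst index $r/2$ at time $T_0$. Any signals of entropy at most $rI_T$ which attain the supremum up to $o(I_T)$ have the drift of this variable, up to an error of squared norm $o(I_T)$.
\end{coro}

\begin{remark}
Wiener integrals with power kernels are familiar from noncanonical representations of Brownian motion; see Alili and Wu \cite{AW}. Here they are selected by an optimization over all signals of bounded entropy. For a given non-Gaussian $Y_1$ and $h$ comparable with $I$, Theorem \ref{upper} still applies, but we do not claim that its bound is attained.
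\end{remark}

\end{document}
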